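\documentclass{article}

\usepackage[a4paper,left=3cm,right=3cm,top=3cm,bottom=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On Sharp Hessian Bounds for Stochastic Smoothing over Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

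\begin{abstract}
Stochastic zeroth-order methods estimate the derivatives of a smoothed objective. In Euclidean space, the smoothed objective obeys every Hessian bound that the objective obeys. We determine when this remains true over a Riemannian manifold. We introduce a curvature quantity $\theta$, the value of a finite-dimensional convex program in the curvature tensor and the derivative of the Ricci tensor, and show that it is the sharp rate at which smoothing degrades Hessian bounds. In particular, heat smoothing on a closed manifold preserves Hessian bounds if and only if $\theta\equiv0$. This condition is strictly weaker than Hamilton's (nonnegative sectional curvature and parallel Ricci tensor), and it is equivalent to his matrix Harnack inequality with initial data. We also obtain sharp estimates for the loss of convexity in the Greene--Wu convolution, classify the manifolds with $\theta\equiv 0$ in dimensions two and three, and show that Euclidean space is the only complete one that carries a strictly convex function.
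\end{abstract}

\section{Introduction}

A zeroth-order method sees only function values, and the derivatives it estimates are those of a local average of the objective. In Euclidean space this is an average of translates, so the bounds $\alpha I\preceq\nabla^2f\preceq\beta I$ pass to it unchanged. This fact underlies bandit and gradient-free convex optimization \cite{FKM,NS}. It also underlies the zeroth-order Hessian inversion of Wang \cite[Proposition 3]{Wang}, which is stated in the Euclidean case only.

Over a Riemannian manifold $\M$, the natural averages are
\begin{align}
\wt f^\delta(p)=\E\, f(\Exp_p(\delta Z))
\qquad\text{and}\qquad
P_tf=e^{t\Delta}f, \label{eq:smooth}
\end{align}
where $Z\in T_p\M$ is a rotation-invariant random vector. The first is the Greene--Wu convolution, and the second is the intrinsic form of Gaussian smoothing. Wang \cite[Lemma 2]{Wang} writes $\Hess\wt f^\delta$ as an average of Hessians of $f$ plus a series of commutators of covariant derivatives. The commutators involve the gradient of $f$ and have no evident sign. We find their exact worst-case effect on Hessian bounds.

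For a unit vector $u\in T_p\M$, let $R_uv=R(v,u)u$ be the Jacobi operator. Define a vector $D_u$ and, for each skew-symmetric map $\Omega$ of $T_p\M$, a vector $F_u\Omega$ by
\begin{align*}
\ip{D_u}{\xi}=2(\nabla_u\Ric)(u,\xi)-(\nabla_\xi\Ric)(u,u),
\qquad
F_u\Omega=2\sum_{i=1}^nR(e_i,\Omega e_i)u,
\end{align*}
where $(e_i)$ is an orthonormal basis. Our curvature quantity is
\begin{align}
\theta(u)=\min_{\Omega\in\K_u}|D_u-F_u\Omega|,
\qquad
\K_u=\big\{\Omega\text{ skew}:\ |\Omega v|^2\le\ip{R_uv}{v}\ \text{ for all }v\perp u\big\}. \label{eq:theta}
\end{align}
The set $\K_u$ is compact and convex. It is empty exactly when some plane through $u$ has negative curvature, and then $\theta(u)=+\infty$.

Our main result (Theorem \ref{thm:heat}) is that, on every closed manifold, the best constant in
\begin{align*}
\|\Hess P_tf\|_\infty\le\|\Hess f\|_\infty+\Theta\, t\,\|\nabla f\|_\infty
\qquad\text{for all }f\text{ and }t\ge0
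\end{align*}
is $\Theta=\sup_u\theta(u)$, and that the same holds for one-sided bounds. Thus \emph{heat smoothing preserves Hessian bounds if and only if $\theta\equiv0$}.

Our results go beyond earlier work in three ways:
\begin{enumerate}
\item They replace Hamilton's sufficient condition \cite{Ham}, nonnegative sectional curvature and $\nabla\Ric=0$, by a necessary and sufficient one. Hamilton's condition is the case $\Omega=0$. His matrix Harnack inequality holds whenever $\theta\equiv0$.
\item They give sharp rates in the approximate convexity theorem of Greene and Wu \cite{GW}. Uniformly over $1$-Lipschitz convex functions, $\wt f^\delta$ loses convexity of exact order $\delta$ in the presence of negative curvature. In positive curvature the worst loss is $(\theta+o(1))\delta^2$ (Theorem \ref{thm:GW}).
\item They settle concrete cases. The condition holds on Stiefel manifolds with the canonical metric and fails for the Euclidean metric. A Berger sphere satisfies it exactly when its horizontal curvature is at least one quarter of its vertical curvature. Among complete manifolds with a strictly convex function, only $\R^n$ satisfies it (Theorem \ref{thm:split}).
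\end{enumerate}

We also study the consequences for Hessian estimators. The mean of the heat-kernel estimator respects Hessian bounds precisely when $\theta\equiv0$. The mean of the tangent-space estimator of \cite{Wang} can violate them at every point of nonzero curvature.

\subsection*{Related Works}

Greene and Wu \cite{GW} showed that their convolution of a convex function is convex up to an error that vanishes with the radius. Wang, Huang and Li \cite{WHL} studied the Hessian of this convolution and applied the convolution to gradient estimation. Hessian estimators with $O(1)$ evaluations appear in \cite{BG} for Euclidean space and in \cite{LBM,Wang} for manifolds.

For first derivatives the corresponding question has a classical answer: $P_t$ preserves Lipschitz bounds if and only if $\Ric\ge0$ (see \cite{vRS}). For second derivatives, the closest work is that of Hamilton \cite{Ham}. His hypotheses recur in later results on convexity, such as \cite{Ma}. F.-Y. Wang \cite{FYW} characterized Ricci parallel manifolds through the heat semigroup and proved Hessian estimates on them. Estimates on general manifolds involve bounds on curvature and its derivatives \cite{CCT}. Ishige, Takatsu and Tokunaga \cite{ITT} used test functions in normal coordinates to show that concavity properties preserved by the \emph{Dirichlet} heat flow force flatness. In $\R^n$, the convexity-preserving diffusions were characterized in \cite{JT,LM} by testing at points where the Hessian degenerates. We know of no earlier curvature characterization for \eqref{eq:smooth}.

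Our proof follows Hamilton's maximum principle and varies the null vector, as in the refinement of Andrews \cite{And}. The new point is that the Ricci identity forces the null vector to turn. This produces a positive term, quadratic in curvature, which can offset $\nabla\Ric$. We compute this term and prove that nothing further can be gained.

\section{Preliminaries and Conventions}

The following notation and standard facts are used throughout.

\begin{itemize}
\item $(\M,g)$ is connected, of dimension $n\ge2$. Metrics and functions are smooth, and need not be analytic. Closed means compact without boundary. The unit sphere of $T_p\M$ is $\S_p$, and the unit tangent bundle is $\S\M$. Symmetric bilinear forms are identified with symmetric maps, and $\|\cdot\|$ is the operator norm. Strictly convex means $\Hess f\succ0$.

\item We take $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$, so that $\Ric(u,u)=\tr R_u$.

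\item \textbf{(Commutation formulas)} For a function $f$, write $\xi=\nabla f$ and $H=\Hess f$. The Ricci identity and the commutation formula used in \cite{Ham} read
\begin{align}
(\nabla_XH)Y-(\nabla_YH)X&=R(X,Y)\xi, \label{eq:ricci}\\
\Hess\Delta f(u,u)&=(\Delta H)(u,u)+2\tr(R_uH)-2\Ric(u,Hu)-\ip{D_u}{\xi}, \label{eq:comm}
\end{align}
where $\Delta H=\sum_i\nabla^2_{e_i,e_i}H$. Contracting \eqref{eq:ricci} with a skew map $\Omega$ gives
\begin{align}
4\sum_i(\nabla_{e_i}H)(u,\Omega e_i)=2\sum_i\ip{R(e_i,\Omega e_i)\xi}{u}=-\ip{F_u\Omega}{\xi}. \label{eq:spin}
\end{align}

\item \textbf{(Normal coordinates)} Near $p$ we use the coordinates $x\in T_p\M$ given by $\Exp_p$. We write $\varphi=f\circ\Exp_p$ and use $\partial$ for coordinate derivatives. Then $\Hess f=\partial^2\varphi-\partial\varphi\cdot\Gamma$, where $\Gamma_x=O(|x|)$, and for $u\in\S_p$,
\begin{align}
g_x(u,u)=1-\tfrac13\ip{R_ux}{x}+O(|x|^3),\qquad \Gamma_x(u,u)=\tfrac23R_ux+O(|x|^2). \label{eq:normal}
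\end{align}
We write $H(x)$ for the Hessian at $\Exp_p(x)$, parallel transported back to $p$. Thus
\[
H(x)=H+\nabla_xH+\tfrac12\nabla^2_{x,x}H+O(|x|^3).
\]
The parallel and coordinate frames differ by $O(|x|^2)$. Adding a homogeneous polynomial $Q$ of degree $k\ge2$ to $\varphi$ therefore changes $H(x)$ by $\partial^2Q(x)+O(|x|^k)$. The operator $\partial_u$ maps the homogeneous polynomials of degree $k$ onto those of degree $k-1$.

\item As in \cite{Gav,Wang}, $\Exp_p^2(v,w)$ denotes the exponential at $\Exp_p(v)$ of the parallel transport of $w$.

\item \textbf{(Sampling Assumption)} The vector $Z$ has a bounded, radial, radially nonincreasing density $\rho$, the same at every point, whose support is the ball of radius $r_0$. We normalize $\E[Z\otimes Z]=2I$. Up to a rescaling of $\delta$, this includes the smoothing of \cite{Wang}, where $Z$ is a sum of two independent uniform points of a ball. Taylor's formula gives
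\begin{align}
\wt f^\delta=f+\delta^2\Delta f+O(\delta^4)\qquad\text{locally in }C^2. \label{eq:taylor}
\end{align}
\end{itemize}

\section{Hessian Bounds under Smoothing}

We say that $f$ \emph{touches $\lambda$ at $u\in\S_p$} if $\Hess f\succeq\lambda I$ near $p$ and $\Hess f(u,u)=\lambda$. Then $A=H(0)-\lambda I$ satisfies $A\succeq0$ and $Au=0$. By \eqref{eq:taylor}, the leading effect of smoothing on the bound at $u$ is $\delta^2\Hess\Delta f(u,u)$. We bound this quantity from below in Lemma \ref{lem:lower}, and show in Lemma \ref{lem:sharp} that the bound is optimal. For skew $\Omega$, put
\[
\Lambda_u(A,\xi,\Omega)=2\tr\big((R_u+\Omega^2)A\big)-\ip{D_u-F_u\Omega}{\xi}.
\]

\begin{lemma}\label{lem:lower}
If $f$ touches $\lambda$ at $u\in\S_p$, then $\Hess\Delta f(u,u)\ge\Lambda_u(A,\nabla f(p),\Omega)$ for every skew $\Omega$. If $\theta(u)$ is finite, then $\Hess\Delta f(u,u)\ge-\theta(u)|\nabla f(p)|$.
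\end{lemma}

\begin{proof}
The function
\[
G(x)=\big(H(x)-\lambda I\big)(u+\Omega x,u+\Omega x)
\]
is nonnegative near $0$ and vanishes at $0$. So its Euclidean Laplacian $\Delta_0G(0)$ is nonnegative. By \eqref{eq:spin},
\begin{align*}
\Delta_0G(0)&=(\Delta H)(u,u)+4\sum_i(\nabla_{e_i}H)(u,\Omega e_i)+2\sum_i\ip{A\Omega e_i}{\Omega e_i}\\
&=(\Delta H)(u,u)-\ip{F_u\Omega}{\xi}-2\tr(\Omega^2A).
\end{align*}
Since $Hu=\lambda u$, we have $\tr(R_uH)-\Ric(u,Hu)=\tr(R_uA)$. Hence \eqref{eq:comm} becomes
\begin{align}
\Hess\Delta f(u,u)=\Lambda_u(A,\xi,\Omega)+\Delta_0G(0), \label{eq:exact}
\end{align}
which proves the first claim. If $\Omega\in\K_u$, the form $R_u+\Omega^2$ is nonnegative on $u^\perp$, so $\tr((R_u+\Omega^2)A)\ge0$. Choosing the minimizer in \eqref{eq:theta} proves the second claim.
\end{proof}

Let $\A_u$ be the set of symmetric $A\succeq0$ whose kernel is exactly $\R u$. For $A\in\A_u$, choose an orthonormal eigenbasis with $e_1=u$ and eigenvalues $a_1=0$ and $a_2,\dots,a_n>0$. With $\omega_{ij}=\ip{\Omega e_i}{e_j}$, the part of $\Lambda_u$ that depends on $\Omega$ is
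\[
\sum_{i<j}\Big(4\omega_{ij}\ip{R(e_i,e_j)u}{\xi}-2(a_i+a_j)\omega_{ij}^2\Big).
\]
It is maximal when
\begin{align}
(a_i+a_j)\,\omega_{ij}=\ip{R(e_i,e_j)u}{\xi}, \label{eq:opt}
\end{align}
and the maximum of $\Lambda_u(A,\xi,\cdot)$ equals
\begin{align}
\B_u(A,\xi)=2\tr(R_uA)-\ip{D_u}{\xi}+2\sum_{i<j}\frac{\ip{R(e_i,e_j)u}{\xi}^2}{a_i+a_j}. \label{eq:B}
\end{align}

\begin{lemma}\label{lem:sharp}
Let $\lambda\in\R$, $A\in\A_u$, $\xi\in T_p\M$ and $\eta>0$. There is a function $f$ near $p$ that touches $\lambda$ at $u$, has gradient $\xi$ and Hessian $\lambda I+A$ at $p$, and satisfies
\[
\Hess\Delta f(u,u)=\B_u(A,\xi)+\eta .
\]
\end{lemma}

\begin{proof}
Start from $\varphi(x)=\ip{\xi}{x}+\frac12\ip{(\lambda I+A)x}{x}$, and let $\Omega$ solve \eqref{eq:opt}. Consider the bilinear forms
\[
b(X,Y)=(\nabla_XH)(Y,u),\qquad b_*(X,Y)=-\ip{A\Omega X}{Y}.
\]
They have the same antisymmetric part, because \eqref{eq:ricci} and \eqref{eq:opt} give
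\[
b(e_i,e_j)-b(e_j,e_i)=\ip{R(e_i,e_j)\xi}{u}=-(a_i+a_j)\omega_{ij}=b_*(e_i,e_j)-b_*(e_j,e_i).
\]
Adding a cubic form $Q_3$ to $\varphi$ adds $\partial^2\partial_uQ_3$ to $b$, and this is an arbitrary symmetric form. So we can arrange $b=b_*$, that is,
\[
(\nabla_xH)u=-A\Omega x\qquad\text{for all }x.
\]
Adding a quartic form $Q_4$ preserves this identity and adds the arbitrary quadratic form $\partial_u^2Q_4$ to $\frac12(\nabla^2_{x,x}H)(u,u)$. Since $(\nabla_xH)(u,u)=0$, we can arrange
\[
H(x)(u,u)-\lambda=\ip{A\Omega x}{\Omega x}+\frac{\eta}{2n}|x|^2+O(|x|^3).
\]

Write $H(x)-\lambda I$ in blocks along $\R u\oplus u^\perp$. The block on $u^\perp$ is $A|_{u^\perp}+O(|x|)$, which is positive definite for small $x$. The off-diagonal block is $-A\Omega x+O(|x|^2)$. The Schur complement is therefore
\begin{align}
\frac{\eta}{2n}|x|^2+O(|x|^3). \label{eq:schur}
\end{align}
It is nonnegative near $0$, so $f$ touches $\lambda$ at $u$. The function $G$ of the previous proof also has the expansion \eqref{eq:schur}, because $\ip{A\Omega x}{\Omega x}$ enters it with coefficient $1-2+1=0$. Thus $\Delta_0G(0)=\eta$, and \eqref{eq:exact} concludes the proof.
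\end{proof}

It remains to minimize over $A$ and $\xi$. The program \eqref{eq:theta} is the dual of this problem.

\begin{lemma}\label{lem:dual}
For every $u\in\S_p$, it holds that $\inf\{\B_u(A,\xi):A\in\A_u,\ |\xi|\le1\}=-\theta(u)$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto $u^\perp$. For $s>0$ we have
\[
\Lambda_u(A+s\Pi,\xi,\Omega)\le\Lambda_u(A,\xi,\Omega)+2s\tr R_u .
\]
So the infimum of $\sup_\Omega\Lambda_u$ is unchanged if we allow all $A\succeq0$ with $Au=0$. Impose in addition $\tr A\le L$. The pair $(A,\xi)$ then ranges over a compact convex set. As $\Lambda_u$ is linear in $(A,\xi)$ and concave in $\Omega$, the minimax theorem \cite{Sion} gives
\[
\min_{A,\xi}\sup_\Omega\Lambda_u=-\inf_\Omega\big(2L\,e(\Omega)+|D_u-F_u\Omega|\big),
\qquad
e(\Omega)=\max_{v\perp u,\ |v|\le1}\big(|\Omega v|^2-\ip{R_uv}{v}\big).
\]
The function $e$ is continuous and nonnegative, and it vanishes exactly on $\K_u$. It is coercive, since a skew map is determined by its values on $u^\perp$.

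The last infimum is thus attained, nondecreasing in $L$, and at most $\theta(u)$. If it stays below a finite number $c$ as $L\to\infty$, its minimizers have a limit point $\Omega\in\K_u$ with $|D_u-F_u\Omega|\le c$. Hence it tends to $\theta(u)$, whether $\theta(u)$ is finite or not.
\end{proof}

The three lemmas give the following local result. It holds on every Riemannian manifold, with no assumption on the curvature.

\begin{theorem}\label{thm:local}
Fix $u\in\S_p$ and $\lambda\in\R$, and let $f$ range over the functions that touch $\lambda$ at $u$.
\begin{enumerate}
\item[(i)] Among those with $\nabla f(p)=\xi$ and $\Hess f(p)=\lambda I+A$, where $A\in\A_u$, the infimum of $\Hess\Delta f(u,u)$ is $\B_u(A,\xi)$.
\item[(ii)] Among those with $|\nabla f(p)|\le1$, the infimum of $\Hess\Delta f(u,u)$ is $-\theta(u)$.
\end{enumerate}
\end{theorem}

\subsection{The Greene--Wu Convolution}

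The error in \eqref{eq:taylor} depends on high derivatives of $f$. In optimization one often knows only that $f$ is convex and Lipschitz, and $f$ may bend sharply at scales below $\delta$. We therefore consider the worst loss of convexity at a fixed step size,
\[
\ell_u(\delta)=\sup\Big\{-\Hess\wt f^\delta(u,u):\ \Hess f\succeq0\text{ and }|\nabla f|\le1\text{ on the ball }B(p,2r_0\delta)\Big\}.
\]
In \cite{Wang} the sampled directions are parallel transported along a geodesic. Their law is rotation invariant, so they may also be rotated along the way. The matrix $\Omega$ is the angular velocity of this rotation.

\begin{theorem}\label{thm:GW}
Let $u\in\S_p$ and $\delta\to0$.
\begin{enumerate}
\item[(i)] If $R_u$ has a negative eigenvalue, then $c\delta\le\ell_u(\delta)\le C\delta$ for some constants $c,C>0$.
\item[(ii)] If $R_u\succeq0$, then $(\theta(u)-o(1))\delta^2\le\ell_u(\delta)\le C\delta^2$.
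\item[(iii)] If $R_u$ is positive definite on $u^\perp$, then $\ell_u(\delta)=(\theta(u)+o(1))\delta^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: rotating the samples.} Fix a skew $\Omega$, and let $c_z(s)=\Exp_p^2(su,e^{s\Omega}z)$. Then $\wt f^\delta(\Exp_p(su))=\E f(c_{\delta Z}(s))$. Let $V(z)$ and $W(z)$ be the velocity and covariant acceleration of $c_z$ at $s=0$, in normal coordinates. Differentiating twice gives
\begin{align}
\Hess\wt f^\delta(u,u)=\E\big[\big(\Hess f(V,V)+\partial\varphi\cdot W\big)(\delta Z)\big]. \label{eq:rot}
\end{align}
The curves $c_{tz}$ form a variation of the geodesic $c_0$ with variation field $J(s)=e^{s\Omega}z$. The first variations of velocity and acceleration at $s=0$ are $J'(0)$ and $J''(0)+R_uJ(0)$. So, with $N=R_u+\Omega^2$,
\[
V(z)=u+\Omega z+O(|z|^2),\qquad W(z)=Nz+q(z)+O(|z|^3),
\]
for some vector-valued quadratic form $q$.

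To find the mean of $q$, apply \eqref{eq:rot} to $\varphi(x)=\ip{\xi}{x}$, for which $H(0)=0$. By \eqref{eq:taylor} and \eqref{eq:comm}, the coefficient of $\delta^2$ on the left is $(\Delta H)(u,u)-\ip{D_u}{\xi}$. By \eqref{eq:spin}, the coefficient on the right is $(\Delta H)(u,u)-\ip{F_u\Omega}{\xi}+\ip{\E q(Z)}{\xi}$. Hence
\begin{align}
\E q(Z)=F_u\Omega-D_u. \label{eq:meanq}
\end{align}

\emph{Step 2: upper bounds.} Let $f$ be admissible in the definition of $\ell_u(\delta)$. No constant below depends on $f$. We have $|\partial\varphi|\le1+O(\delta^2)$, so \eqref{eq:rot} gives $\ell_u(\delta)\le C\delta$ at once.

Let $h(z)\succeq0$ be the coordinate matrix of $\Hess f$ at $x=\delta z$. Then $\partial^2\varphi(\delta z)=h(z)+O(\delta)$. Put $\tau(z)=\int_{|z|}^\infty r\rho(r)\,dr$. This function is positive for $|z|<r_0$, and it satisfies $\partial\tau=-\rho z$ and $\tau\le r_0^2\rho$. Integrating the term $Nz$ in \eqref{eq:rot} by parts yields
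\begin{align}
\Hess\wt f^\delta(u,u)=\int h(V,V)\rho\,dz+\delta^2\!\int\tr(Nh)\,\tau\,dz+\delta^2\,\E[\partial\varphi(\delta Z)\cdot q(Z)]+O(\delta^3), \label{eq:parts}
\end{align}
where $V=V(\delta z)$. Taking $\Omega=0$ proves the upper bound in (ii).

For (iii), fix $\epsilon\in(0,1)$ and let $\Omega$ be $1-\epsilon$ times a minimizer in \eqref{eq:theta}. Then $N$ is positive definite on $u^\perp$. Since $V=u+O(\delta)$, there are $c_\epsilon,C_\epsilon>0$ such that $N+C_\epsilon V\otimes V\succeq c_\epsilon I$ for small $\delta$. As $\tau\le r_0^2\rho$, the first two terms of \eqref{eq:parts} add up to at least $c_\epsilon\delta^2S$ for small $\delta$, where $S=\int(\tr h)\tau\,dz$.

Choose $r_1<r_0$ with $\mathbb P(|Z|>r_1)\le\epsilon$. Let $m$ be the Lebesgue average of $\partial\varphi(\delta z)$ over $|z|\le r_1$. On this ball $\rho$ is bounded above and $\tau$ is bounded below. The $L^1$ Poincar\'e inequality gives
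\[
\E|\partial\varphi(\delta Z)-m|\le3\epsilon+C_\epsilon'\,\delta(S+\delta).
\]
Together with \eqref{eq:meanq} and $|m|\le1+O(\delta^2)$, this shows that
\[
\delta^{-2}\Hess\wt f^\delta(u,u)\ge(c_\epsilon-C''_\epsilon\delta)S-|D_u-F_u\Omega|-C\epsilon-C''_\epsilon\delta .
\]
Here $C$ does not depend on $\epsilon$, since $\K_u$ is compact. The first term is nonnegative for small $\delta$. Letting $\delta\to0$ and then $\epsilon\to0$ gives $\limsup\ell_u(\delta)/\delta^2\le\theta(u)$.

\emph{Step 3: lower bounds.} A fixed function that touches $0$ at $u$ and has $|\nabla f(p)|\le1$ becomes admissible after division by $1+O(\delta)$. So Theorem \ref{thm:local}(ii) and \eqref{eq:taylor} give the lower bounds in (ii) and (iii).

For (i), take $e_1=u$ and $R_ue_2=-\kappa e_2$ with $\kappa>0$. Let
\[
\varphi(x)=\psi(x_2)+x_2^2+\dots+x_n^2+C_1|x|^4,\qquad\psi(y)=\sqrt{\delta^2+y^2}.
\]
Where $C_1|x|^2\le1$, we have $\partial\varphi=\psi'(x_2)e_2+O(|x|)$. By \eqref{eq:normal},
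\[
-\partial\varphi\cdot\Gamma_x(u,u)=\tfrac23\kappa\, x_2\psi'(x_2)+O(|x|^2),
\]
and the first term is nonnegative. For $v=v_1u+v'$ with $v'\perp u$, it follows that
\[
\Hess f(v,v)\ge2|v'|^2+4C_1|x|^2v_1^2-C_0\big(|x|^2v_1^2+|x||v_1||v'|+|x||v'|^2\big),
\]
with $C_0$ independent of $C_1$ and $\delta$. Fix $C_1$ large. Then $f/2$ is admissible for all small $\delta$. With $\Omega=0$ we have $V=u+O(\delta^2)$, and the integrand of \eqref{eq:rot} is
\[
\partial^2\varphi(V,V)+\partial\varphi\cdot\big(W-\Gamma_x(V,V)\big)=-\tfrac13\kappa\, x_2\psi'(x_2)+O(\delta^2).
\]
Its mean is $-\frac13\kappa\delta\,\E\big[Z_2^2(1+Z_2^2)^{-1/2}\big]+O(\delta^2)$, which proves (i).
\end{proof}

\begin{remark}
Step 1 explains the form of \eqref{eq:theta}. A cloud of samples carried along a geodesic has mean acceleration $-\delta^2D_u$, to leading order. Spinning the cloud adds $\delta^2F_u\Omega$, which has the form of the force on a spinning test particle \cite{Pap}. Spinning also pulls the samples inward, and the constraint $\Omega\in\K_u$ says that positive curvature compensates for this pull.
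\end{remark}

\subsection{The Heat Semigroup}

For heat smoothing, the local result integrates to inequalities that hold for all times. To prove that these are sharp, we need test functions whose Hessian bounds hold on all of $\M$.

\begin{lemma}\label{lem:global}
Let $u\in\S_p$ and $0\le c<\theta(u)$. There are a function $f$ on $\M$ and a number $\beta>0$ such that
\[
\|\nabla f\|_\infty\le1,\qquad\|\Hess f\|_\infty=\beta=-\Hess f(u,u),\qquad\Hess\Delta f(u,u)<-c.
\]
\end{lemma}

\begin{proof}
Fix $\epsilon\in(0,1)$ with $(1+4\epsilon)c<\theta(u)$. Lemmas \ref{lem:sharp} and \ref{lem:dual}, with $\lambda=0$, give a function $f_0$ near $p$ with
\[
f_0(p)=0,\qquad|\nabla f_0(p)|\le1,\qquad\Hess\Delta f_0(u,u)<-(1+4\epsilon)c.
\]
Multiply it by a logarithmic cutoff that equals $1$ near $p$, has gradient at most $\epsilon/|x|$, and is supported in a ball where $|\nabla f_0|\le1+\epsilon$. We may thus assume that $f_0$ is compactly supported and $\|\nabla f_0\|_\infty\le1+3\epsilon$.

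In the parallel frame, the Hessian of $-|x|^2/2$ is $-I+O(|x|^2)$. Choose a quartic form $Q$ so that the Hessian of $-|x|^2/2+Q$ is $-I+E(x)$, with
\[
E(x)=O(|x|^2),\qquad E(x)(u,u)=O(|x|^3).
\]
Choose a smooth $\chi$ on $[0,\infty)$ that vanishes near $0$, with $0\le\chi''\le\frac32$ and $\chi'(s)=s$ for $s\ge1$. Choose a cutoff $\sigma$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For large $\beta$, put $r=\beta^{-2}$ and
\[
f=f_0+\beta\Big(r^2\chi(|x|/r)-\tfrac12|x|^2+\sigma(|x|/r)\,Q(x)\Big).
\]
The bracket is constant for $|x|\ge2r$, so it extends to $\M$. Its gradient is $O(r)$, so $\|\nabla f\|_\infty\le1+4\epsilon$. Outside the ball $|x|\le r$, the Hessian of $f$ is bounded independently of $\beta$. Inside this ball,
\[
\Hess f+\beta I=\big(\Hess f_0+\beta E\big)+\beta\Hess\big(r^2\chi(|x|/r)\big).
\]
The last term lies between $0$ and $(\frac32+o(1))\beta I$. The term $\Hess f_0+\beta E$ is bounded. It is also nonnegative: its block on $u^\perp$ is positive definite, and adding $\beta E$ changes the Schur complement \eqref{eq:schur} by $O(\beta|x|^3)=O(|x|^2/\beta)$.

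Hence $\|\Hess f\|_\infty=\beta=-\Hess f(u,u)$ for large $\beta$. Near $p$ the bracket equals $-|x|^2/2+Q$, which contributes nothing to $\Hess\Delta f(u,u)$ by \eqref{eq:comm}. Dividing $f$ and $\beta$ by $1+4\epsilon$ finishes the proof.
\end{proof}

We can now prove the main theorem. On a closed manifold, write $\lambda_-(f)=\min_{u\in\S\M}\Hess f(u,u)$.

\begin{theorem}\label{thm:heat}
Let $\M$ be a closed Riemannian manifold and let $\Theta\in[0,\infty)$. The following statements, each made for all smooth $f$ and all $t\ge0$, are equivalent.
\begin{enumerate}
\item[(a)] $\theta(u)\le\Theta$ for all $u\in\S\M$.
\item[(b)] $\lambda_-(P_tf)\ge\lambda_-(f)-\Theta t\|\nabla f\|_\infty$.
\item[(c)] $\|\Hess P_tf\|_\infty\le\|\Hess f\|_\infty+\Theta t\|\nabla f\|_\infty$.
\item[(d)] $\|\Hess\wt f^\delta\|_\infty\le\|\Hess f\|_\infty+\Theta\delta^2\|\nabla f\|_\infty+o(\delta^2)$ as $\delta\to0$ with $f$ fixed.
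\end{enumerate}
For $\Theta=0$ they are also equivalent to each of the following.
\begin{enumerate}
\item[(e)] For each $u\in\S\M$ there is a probability measure $\mu_{t,u}$ on $\S\M$, independent of $f$, such that
\[
\Hess P_tf(u,u)=\int_{\S\M}\Hess f(v,v)\,d\mu_{t,u}(v).
\]
\item[(f)] If $\beta\ge0$ and $\Hess f\succeq-\beta I$, then $\displaystyle\Hess\log P_te^f\succeq-\frac{\beta}{1+2\beta t}\,I$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Since $\theta$ is finite, the sectional curvature is nonnegative. In particular $\|\nabla P_tf\|_\infty\le\|\nabla f\|_\infty$. The function $m(t)=\lambda_-(P_tf)$ is locally Lipschitz. Let $t>0$ be a point of differentiability, and let $u$ attain the minimum at time $t$. Then $s\mapsto\Hess P_sf(u,u)-m(s)$ has a minimum at $t$, and $P_tf$ touches $m(t)$ at $u$. By Lemma \ref{lem:lower},
\[
m'(t)=\Hess\Delta P_tf(u,u)\ge-\Theta\|\nabla f\|_\infty.
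\]
Integration gives (b).

(b)$\Rightarrow$(c). Apply (b) to $f$ and to $-f$.

(c)$\Rightarrow$(d). By \eqref{eq:taylor}, $\wt f^\delta=P_{\delta^2}f+O(\delta^4)$ in $C^2$.

(d)$\Rightarrow$(a). Suppose $\Theta<c<\theta(u)$, and take $f$ from Lemma \ref{lem:global}. By \eqref{eq:taylor}, $\Hess\wt f^\delta(u,u)<-\beta-c\delta^2$ for small $\delta$. This contradicts (d).

From now on let $\Theta=0$.

(b)$\Leftrightarrow$(e). Clearly (e) implies (b). Conversely, regard Hessians as continuous functions on $\S\M$. By (b) for $\pm f$, the map $\Hess f\mapsto\Hess P_tf(u,u)$ is a well-defined linear functional, dominated by the sublinear functional $\max_{\S\M}$. The Hahn--Banach theorem extends it to $C(\S\M)$ with the same domination. The extension is positive and maps $1$ to $1$, so it is a probability measure.

(a)$\Rightarrow$(f). The function $\phi_t=\log P_te^f$ solves $\partial_t\phi_t=\Delta\phi_t+|\nabla\phi_t|^2$. Let $m(t)=\lambda_-(\phi_t)$, let $u$ attain the minimum, and let $\xi$ and $H$ refer to $\phi_t$. Then $Hu=mu$ and $(\nabla_\xi H)(u,u)=0$. By \eqref{eq:ricci},
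\[
\Hess|\nabla\phi_t|^2(u,u)=2|Hu|^2+2(\nabla_uH)(\xi,u)=2m^2+2\ip{R_u\xi}{\xi}\ge2m^2.
\]
Lemma \ref{lem:lower} gives $\Hess\Delta\phi_t(u,u)\ge0$. As above, $m'\ge2m^2$ almost everywhere. Comparison with the solution $-\beta/(1+2\beta t)$ of $y'=2y^2$ gives (f).

(f)$\Rightarrow$(b). Apply (f) to $\epsilon f$ with $\beta=-\epsilon\lambda_-(f)\ge0$, divide by $\epsilon$, and let $\epsilon\downarrow0$.
\end{proof}

Since $\beta/(1+2\beta t)\le1/(2t)$, statement (f) extends Hamilton's matrix Harnack inequality.

\begin{corollary}\label{cor:harnack}
If $\M$ is closed and $\theta\equiv0$, then $\Hess\log P_tf\succeq-\frac1{2t}I$ for every positive $f$ and every $t>0$.
\end{corollary}

\subsection{Example: Stiefel manifolds}

Let $\M$ be a normal homogeneous space, that is, a quotient of a compact Lie group with a bi-invariant metric by a closed subgroup. Then $\Delta=\sum_aX_a^2$, where the $X_a$ are the Killing fields of an orthonormal basis of the Lie algebra. Let $\Phi^a_s$ be the flow of $X_a$. If $f$ touches $\lambda$ at $u$, then $\Hess(f\circ\Phi_s^a)(u,u)\ge\lambda$ for small $s$, with equality at $s=0$. Differentiating twice and summing over $a$ gives $\Hess\Delta f(u,u)\ge0$. So $\theta\equiv0$ by Theorem \ref{thm:local}, whether or not the Ricci tensor is parallel. (On these spaces, Corollary \ref{cor:harnack} also follows from Hamilton's theorem on the group.)

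This covers the Stiefel manifold $\{X\in\R^{m\times k}:X^\top X=I\}$ with its canonical metric \cite{EAS}. For $2\le k<m$, the metric induced from $\R^{m\times k}$ behaves differently. At $X=(e_1,\dots,e_k)$, the Gauss equation gives curvature $-\frac12$ for the plane spanned by $e_{k+1}e_1^\top$ and $e_{k+1}e_2^\top$. So no finite $\Theta$ works for this metric, and Theorem \ref{thm:GW}(i) applies.

\subsection{Example: Berger spheres}

Consider the homogeneous three-manifolds that fiber over a surface of constant curvature with nonzero bundle curvature \cite{Dan}. After scaling, they have a unit vertical field $\zeta$ with
\[
\nabla_X\zeta=X\times\zeta,\qquad\ip{R(X,Y)Y'}{X'}=\ip{\mathcal G(X\times Y)}{X'\times Y'},\qquad \mathcal G=I+c\,\zeta\otimes\zeta,
\]
for a constant $c$. Vertical planes have curvature $K_v=1$, and the horizontal plane has curvature $K_h=1+c$. The Berger spheres are the case $c>-4$, and $c=0$ is the round sphere.

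\begin{proposition}\label{prop:berger}
On these spaces, $\theta\equiv0$ if and only if $K_h\ge K_v/4$.
\end{proposition}

\begin{proof}
From $\Ric=(2+c)I-c\,\zeta\otimes\zeta$ we get
\[
D_u=-4c\ip{u}{\zeta}\,u\times\zeta=-4\,u\times \mathcal Gu.
\]
Write $\Omega v=\omega\times v$. Since $\sum_ie_i\times(\omega\times e_i)=2\omega$, we have $F_u\Omega=4\,u\times \mathcal G\omega$.

Choose an orthonormal basis with $u=e_1$ and $\zeta=e_1\cos\alpha+e_2\sin\alpha$. Put $k=1+c\sin^2\alpha$ and $w=c\sin\alpha\cos\alpha$. The equation $F_u\Omega=D_u$ says that $\mathcal G(\omega+u)\in\R u$, that is,
\[
\omega_3=0,\qquad w(\omega_1+1)+k\omega_2=0.
\]
Given $\omega_3=0$, the constraint $\Omega\in\K_u$ says that $\omega_1^2\le1$ and $\omega_1^2+\omega_2^2\le k$.

If $c\ge0$, then $\omega=-u$ is a solution. If $c<-1$, there is negative curvature. If $-1\le c<0$, then $0\le k\le1$. Computing the distance from the origin to the line above shows that a solution exists exactly when $w^2\le k(w^2+k^2)$. (Both statements are true when $w=0$.) As $u$ varies, $y=1-k$ runs through $[0,-c]$, and $w^2=y(-c-y)$. Hence
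\[
k(w^2+k^2)-w^2=\big(1-\tfrac32y\big)^2+\big(c+\tfrac34\big)y^2 .
\]
This is nonnegative if $c\ge-\frac34$. If $c<-\frac34$, it is negative at the admissible value $y=\frac23$.
\end{proof}

The Ricci tensor is not parallel when $c\ne0$. So Hamilton's condition is not necessary, and positive curvature is not sufficient even on a homogeneous space.

On any manifold $F_u\Omega$ is orthogonal to $u$. Thus $\theta\equiv0$ implies $\ip{D_u}{u}=0$, that is,
\begin{align}
(\nabla_u\Ric)(u,u)=0\qquad\text{for all }u. \label{eq:gray}
\end{align}
This is Gray's class $\mathcal A$ \cite{Gray}. It leads to a complete list in low dimensions.

\begin{corollary}
A surface has $\theta\equiv0$ if and only if its curvature is a nonnegative constant. A three-manifold has $\theta\equiv0$ if and only if, up to scaling, it is locally isometric to $\R^3$, to $\S^2\times\R$, or to a Berger sphere with $K_h\ge K_v/4$.
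\end{corollary}

\begin{proof}
On a surface, \eqref{eq:gray} says that the curvature is constant. By Pedersen and Tod \cite{PT}, a three-manifold satisfying \eqref{eq:gray} is locally isometric to a naturally reductive homogeneous space. In dimension three these are the space forms, the products of a surface of constant curvature with a line, and the spaces of Proposition \ref{prop:berger} \cite{TV}. In the locally symmetric cases $D_u=0$, so $\theta\equiv0$ exactly when the curvature is nonnegative. Proposition \ref{prop:berger} decides the other cases.
\end{proof}

\section{The Euclidean Case}

The analysis of the Neumann series in \cite{Wang} uses a strongly convex objective and a smoothing that inherits its Hessian bounds. By Theorem \ref{thm:local} and \eqref{eq:taylor}, $\wt f^\delta$ can inherit all local Hessian bounds only if $\theta\equiv0$, even if an error $o(\delta^2)$ is allowed. Among complete manifolds, these two requirements single out Euclidean space.

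\begin{theorem}\label{thm:split}
Let $\M$ be complete with $\theta\equiv0$. Then its universal cover is isometric to $\R^k\times\mathcal N$, where $\mathcal N$ is a point or a closed manifold of positive Ricci curvature. If $\M$ carries a strictly convex function, then $\M$ is isometric to $\R^n$.
\end{theorem}

\begin{proof}
Let $u\in\S_p$ and $s=\Ric(u,u)^{1/2}$. The constants below are locally uniform in $p$. Since the curvature is nonnegative, every unit vector $X$ satisfies
\[
|R_Xu|^2\le\|R_X\|\ip{R_Xu}{u}\le Cs^2.
\]
Put $b(X,Y,Y')=\ip{R(u,X)Y}{Y'}$. Polarizing in $X$ gives $b(X,Y,Y')+b(Y,X,Y')=O(s)$ for unit vectors. As $b$ is skew in its last two arguments, it is invariant under cyclic permutations up to $O(s)$. Its cyclic sum vanishes by the Bianchi identity, so $b=O(s)$. Equivalently, $R(\cdot,\cdot)u=O(s)$.

Every $\Omega\in\K_u$ has Frobenius norm at most $\sqrt2s$. Hence $D_u=F_u\Omega=O(s^2)$ for a minimizer $\Omega$. Polarizing \eqref{eq:gray} gives $\ip{D_u}{\xi}=-2(\nabla_\xi\Ric)(u,u)$. Therefore
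\[
|(\nabla_\xi\Ric)(u,u)|\le C|\xi|\Ric(u,u).
\]
By Gronwall's inequality, the kernel of $\Ric$ is invariant under parallel transport. The de Rham theorem splits the universal cover into a Ricci-flat factor and a factor $\mathcal N$ with $\Ric\succ0$. The first factor has nonnegative curvature, so it is flat.

By \eqref{eq:gray}, $\Ric(\gamma',\gamma')$ is a positive constant along each geodesic $\gamma$ of $\mathcal N$. By Myers' argument each geodesic has conjugate points. So $\mathcal N$ contains no ray and is compact.

Suppose that $\M$ carries a strictly convex function. Its lift is strictly convex on the closed manifold $\mathcal N$, so $\mathcal N$ is a point. A nontrivial deck transformation would be an isometry of $\R^n$ without fixed points. It would translate a line and produce a closed geodesic in $\M$, which strict convexity forbids.
\end{proof}

\section{Existing Methods for Hessian Estimation}

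\subsection{Estimation in the Tangent Space}

The estimator of \cite{Wang} is $\wh{\mathrm H}f=\frac{n^2}{\delta^2}f(\Exp_p(\delta v+\delta w))\,v\otimes w$, with $v,w$ independent and uniform on $\S_p$. Two applications of the divergence theorem show that its mean is $\E\,\partial^2\varphi(\delta v'+\delta w')$, where $v',w'$ are independent and uniform in the unit ball. Therefore
\begin{align}
\E\,\wh{\mathrm H}f(u,u)=\Hess f(u,u)+\frac{\delta^2}{n+2}\,\Delta_0\partial_u^2\varphi(0)+O(\delta^4). \label{eq:est}
\end{align}

\begin{proposition}\label{prop:tangent}
If the curvature tensor does not vanish at $p$, there are $c>0$ and a function $f$ with $\|\Hess f\|\le1$ near $p$ such that $\|\E\,\wh{\mathrm H}f\|\ge1+c\delta^2$ for all small $\delta$.
\end{proposition}

\begin{proof}
Choose $u\in\S_p$ with $R_u\ne0$. Apply Lemma \ref{lem:sharp} with $\lambda=-1$, $\xi=0$ and $A=\frac12\Pi-\epsilon R_u$, where $\Pi$ is the projection onto $u^\perp$ and $\epsilon>0$ is small. Then $\|\Hess f\|\le1$ near $p$. The solution of \eqref{eq:opt} is $\Omega=0$, so $H(x)(u,u)+1=\frac{\eta}{2n}|x|^2+O(|x|^3)$. By \eqref{eq:normal},
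\[
\partial_u^2\varphi(x)=\frac{\eta}{2n}|x|^2-\Big(1-\tfrac13\ip{R_ux}{x}\Big)+\tfrac23\ip{R_ux}{(A-I)x}+O(|x|^3).
\]
Hence $\Delta_0\partial_u^2\varphi(0)=\eta-\frac43\epsilon\tr(R_u^2)$. This is negative for small $\eta$, and \eqref{eq:est} gives the claim.
\end{proof}

\begin{remark}
Lemma 1 of \cite{Wang} identifies $\E\,\wh{\mathrm H}f$ with the Hessian of a smoothed function. The identity holds when the smoothing is done in the fixed normal chart at $p$. It can fail for the intrinsic smoothing \eqref{eq:smooth}. For example, on the unit sphere with $\varphi(x)=\cos|x|$, we have $\Delta_0\partial_u^2\varphi(0)=(n+2)/3$, whereas $\Hess\Delta f(u,u)=n$. Our proofs do not use that lemma.
\end{remark}

\subsection{Estimation via the Heat Kernel}

Let $k_t$ be the heat kernel of a closed manifold. Sample $X$ from $k_t(p,\cdot)$, and put
\[
\wh{\mathrm H}^{\mathrm{heat}}f=f(X)\,\frac{\Hess k_t(\cdot,X)(p)}{k_t(p,X)} .
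\]
In $\R^n$ this formula is the one-point Stein estimator \cite{BG}. It uses a single function value, but it requires knowledge of the heat kernel. Its mean is exactly $\Hess P_tf(p)$. By Theorem \ref{thm:heat}, the bounds $\alpha I\preceq\Hess f\preceq\beta I$ on $\M$ pass to $\E\,\wh{\mathrm H}^{\mathrm{heat}}f$, for all $f$, $p$ and $t>0$, if and only if $\theta\equiv0$. This includes spheres, Grassmannians and canonical Stiefel manifolds. By Proposition \ref{prop:tangent}, the tangent-space estimator does not respect local Hessian bounds on any of the curved ones.

\section{Conclusion}

We identified the curvature quantity $\theta$ that governs Hessian bounds under smoothing, as Ricci curvature governs Lipschitz bounds. It is the sharp constant for the heat semigroup on every closed manifold, and for the Greene--Wu convolution of Lipschitz convex functions in positive curvature. Its vanishing is the exact condition for heat smoothing to preserve Hessian bounds. We have not determined the exact constant in Theorem \ref{thm:GW}(ii) when $R_u$ is singular on $u^\perp$. We also do not know whether a closed manifold with $\theta\equiv0$ must be locally homogeneous when $n\ge4$.

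\end{document}
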